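# Peak Intensity and the Speed of Coordinate Descent for Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent (CD) recovers a signal of length $N$ from $M$ intensities $b_m$ by minimizing a quartic loss exactly in one real variable at a time. In experiments, its cyclic and randomized versions perform alike, and both outrun Wirtinger flow (WF). We ask which feature of the data decides this comparison. For complex Gaussian sampling, the answer is expressed through the peak ratio $\kappa=1+N\max_m b_m/\sum_m b_m$. It is proved, for $N\log N\le M\le N^2$ and simultaneously for all signals without a dominant entry, that near a solution the randomized and greedy CDs halve the loss in $O(1)$ cycles. The WF needs order $\kappa$ iterations, and the cyclic CD needs between order $\kappa$ and order $\kappa^2$ cycles. The order $\kappa^2$ is attained, so with $N\log N$ measurements the worst-case counts are of orders $1$, $N/\log N$ and $N^2/\log^2N$. The ordering persists for a fixed signal when $M/N$ tends to a constant larger than two. The convergence factor of the cyclic CD is then $1-(\Gamma+o(1))/\log^2N$ with an explicit constant $\Gamma$, while that of WF is $1-\Theta(1/\log N)$.

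## I. Introduction

Phase retrieval is the task of reconstructing a complex signal from the squared moduli of linear measurements. Under Gaussian sampling it can be solved by semidefinite programming [2], but large problems call for methods that work on the signal itself.

The best known of these is Wirtinger flow (WF) [3], which applies gradient descent to the quartic least squares loss. With order $N\log N$ measurements, it reaches accuracy $\epsilon$ in $O(N\log(1/\epsilon))$ iterations. For a fixed real signal, the factor $N$ was reduced to $\log N$ in [4]. Changing and truncating the loss removes the factor altogether [5]. The quartic loss is known to be sensitive to large intensities: in the real model, the brightest measurement destroys local convexity when $M=o(N\log N)$ [6].

Zeng and So [1] minimize the same loss by exact coordinate descent with cyclic, randomized and greedy rules (CCD, RCD and GCD). They give a local linear rate for a step-restricted RCD and leave the other two rules open. Their experiments show that CCD is comparable to RCD and faster than WF. A different, two-block method is analyzed on an expected loss in [7].

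For convex quadratics, Sun and Ye [8] prove that the cyclic rule can be slower than the randomized rule by the square of the dimension. Their example has equal off-diagonal entries and is studied further in [9]. In their experiments on Gram matrices built from independent zero-mean entries, however, the cyclic rule is the fastest. This suggests that Gaussian phase retrieval should be an easy case for CCD.

In this work, we show that the outcome depends on the brightest measurements. Our contributions are the following.

- (i) Uniformly over signals, RCD and GCD have a dimension-free local rate with unrestricted steps. The WF is slower by a factor of order $\kappa$, and CCD never halves the loss faster than WF by more than a constant factor (Theorem 1).
- (ii) The CCD needs $O(\kappa^2)$ cycles, and this order is attained throughout the range of $\kappa$ (Theorems 1 and 2). The condition-number bound of [8] carries an extra $\log^2N$. Thus a typical Gaussian sampling matrix exhibits the worst-case gap of [8], up to logarithms, on some signal.
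- (iii) For a fixed signal and proportionally many measurements, the convergence factor of CCD is determined with its leading constant (Theorem 3). Nothing in this instance is adversarial, yet CCD is slower than both WF and RCD by unbounded factors.

All results concern noiseless data and local convergence. Section II reduces the rates to matrix quantities. Section III treats all signals at once, and Section IV treats a fixed signal. Section V concludes.

We write $\mathrm j=\sqrt{-1}$ and $n=2N$. For $x\in\mathbb C^N$, the vector $\bar x\in\mathbb R^n$ lists the real parts and then the imaginary parts, and $J$ is the real matrix of multiplication by $\mathrm j$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\circ$ denote the Euclidean or operator norm, the Frobenius norm and the entrywise product. We put $\Sigma_k=[\operatorname{sgn}(i-i')]_{i,i'\le k}$ and $S=I+\Sigma_n$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants. "With high probability" means with probability tending to one as $N\to\infty$.

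## II. CD Near a Solution

### A. Problem Formulation

Let $a_1,\dots,a_M\sim\mathcal{CN}(0,I_N)$ be independent, let $b_m=|a_m^Hx|^2$, and consider

$$f(y)=\sum_{m=1}^M\big(|a_m^Hy|^2-b_m\big)^2,\qquad \kappa=1+\frac{N\|b\|_\infty}{\|b\|_1}.$$

We normalize $\|x\|=1$ and call $x$ *admissible* if $\|x\|_\infty^2\le1/2$. The loss vanishes on $\mathcal P=\{e^{\mathrm j\phi}x:\phi\in\mathbb R\}$.

A CD step minimizes $f$ globally over one entry of $\bar y$. The CCD visits the entries in order, the RCD draws one uniformly, and the GCD takes one with the largest absolute partial derivative. A *cycle* consists of $n$ steps, or of one WF iteration with a constant stepsize. A cycle of CCD, RCD or WF costs $O(MN)$ operations, while a GCD cycle costs more [1].

Let $y^k$ be the iterate after $k$ cycles. We measure local speed by

$$R(k)=\limsup_{y^0\to x,\ f(y^0)>0}\frac{\mathbb E f(y^k)}{f(y^0)},\qquad T=\min\{k:R(k)\le\tfrac12\},\qquad \rho=\limsup_{k\to\infty}R(k)^{1/(2k)},$$

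where the expectation is over the indices drawn by RCD. We call $T$ the halving time and $\rho$ the convergence factor. The WF is always given its best constant stepsize.

Four known facts are used.

- (F1) A $k\times l$ standard Gaussian matrix with $k\ge l$ has all singular values within $\sqrt l+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$. The unit sphere of $\mathbb R^k$ has a $1/4$-net of at most $9^k$ points. The norm of a real matrix is at most twice the maximum modulus of its bilinear form on such nets, or of its quadratic form if it is symmetric [13].
- (F2) For a standard Gaussian vector $g$, the Hanson–Wright inequality gives $\mathbb P(|g^TXg-\operatorname{tr}X|>t)\le4\exp(-c\min\{t^2/\|X\|_F^2,\,t/\|X\|\})$ [13].
- (F3) Every $n\times n$ matrix satisfies $\|S\circ X\|\le C\log n\,\|X\|$ [14].
- (F4) If $M\ge CN$, then with high probability $\sum_m|a_m^HXa_m|\ge cM\|X\|_F$ for all Hermitian $X$ of rank at most two [2, Lemma 3.2 and Sec. 5].

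### B. Linearization

Put $g_m=\sqrt2\,\bar a_m\sim\mathcal N(0,I_n)$ and $z_m=\cos\theta_m\,g_m+\sin\theta_m\,Jg_m$, where $\theta_m=\arg(a_m^Hx)$. For weights $w\ge0$, define

$$H[w]=\frac1M\sum_mw_mz_mz_m^T,\qquad B[w]=S\circ H[w].$$

Write $H=H[b]$ and $B=B[b]$, and let $D$ be the diagonal part of $H$, so that $B+B^T=2D$. Expanding the residuals gives

$$f(x+h)=2M\,\bar h^TH\bar h+O(\|h\|^3).$$

The direction $q=J\bar x$ of the global phase satisfies $Hq=0$. We work under the following condition, which is verified later:

$$H\succeq c(I-qq^T),\ \text{ and no coordinate line through }\bar x\text{ contains another zero of }f.\tag{1}$$

For admissible $x$, it implies $D\succeq cI$. Since $q^TBq=q^TDq>0$, the space

$$\mathcal U=\{u\in\mathbb C^n:q^TBu=0\}$$

is a complement of $q$. We equip it with the Hilbert norm $\|u\|_H=(u^HHu)^{1/2}$. As $H$ maps $\mathcal U$ bijectively onto $q^\perp$, the equation $H\Omega u=Bu$ defines an operator $\Omega$ on $\mathcal U$. Its quadratic form is $u^HBu$, with real part $u^HDu$. Its eigenvalues are exactly the roots of $\det(B-\omega H)$.

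*Lemma 1:* Let $x$ be admissible and assume (1).

(a) For CCD, $R(k)=\|G^k\|_H^2$ with $G=(\Omega+I)^{-1}(\Omega-I)$. In particular,

$$1-\rho_{\rm CCD}^2=\min_{\omega\in\operatorname{spec}\Omega}\frac{4\operatorname{Re}\omega}{|\omega+1|^2}.\tag{2}$$

(b) If $D\preceq CI$, then $T_{\rm WF}\asymp(1-\rho_{\rm WF})^{-1}\asymp\|H\|$, and $R(k)\le e^{-ck}$ for RCD and GCD.

*Proof:* Along each coordinate, $f$ is a quartic with a fixed positive leading coefficient. By (1), every minimizing step tends to zero as $y\to x$. Since $D\succ0$, the minimizer is unique and smooth near $x$ by the implicit function theorem. The $i$th coordinate map fixes $\mathcal P$ locally, and its derivative at $x$ is $I-e_ie_i^TH/H_{ii}$. The derivative of a cycle is therefore the Gauss–Seidel matrix $(B+H)^{-1}(B-H)$. This matrix fixes $q$ and restricts to $G$ on $\mathcal U$.

Write $y^0=x'+h$, with $x'$ the nearest point of $\mathcal P$. Expanding at $x'$, we find that $f(y^k)/f(y^0)$ differs by $O(\|h\|)$ from the same ratio for the linearized iteration and the quadratic loss. These depend continuously on $x'$, which gives $R(k)=\|G^k\|_H^2$. The spectral radius formula yields (2).

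The same argument applies to WF, whose derivative is $I-\eta H$. The best $\eta$ gives $R(k)=\big((\|H\|-\lambda_+)/(\|H\|+\lambda_+)\big)^{2k}$, where $\lambda_+$ is the least positive eigenvalue of $H$. Here $c\le\lambda_+\le\operatorname{tr}H/(n-1)\le C$.

Finally, Taylor expansion shows that near $x$,

$$\|\nabla f\|^2\ge cMf,\qquad \partial_i^2f\le CM\quad(1\le i\le n).\tag{3}$$

An exact step does at least as well as the step $-\partial_if/(CM)$, so it lowers $f$ by at least $(\partial_if)^2/(2CM)$. Averaging or maximizing over $i$ gives a factor $1-c/n$ per step. □

The Cayley transform form of Gauss–Seidel and the energy identity (9) below are classical [12]. The deduction from (3) is the standard one in [10], [11].

## III. Convergence Analysis for All Signals

### A. Uniform Estimates

Since the signal may depend on the sampling vectors, we need bounds that hold for all weights at once. Put $l_m=\log(4eM/m)$, and let $w^\downarrow$ be the decreasing rearrangement of $w$. Note that $\sum_ml_m\le\sum_ml_m^2\le CM$.

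*Lemma 2:* Let $\xi_m\ge0$ be independent with $\mathbb Ee^{\xi_m/C}\le2$, and let $t>0$. With probability at least $1-e^{-t}$, every $w\ge0$ satisfies

$$\sum_mw_m\xi_m\le C\Big(t\|w\|_\infty+\sum_mw_m^\downarrow l_m\Big).\tag{4}$$

*Proof:* The probability that some set of $k$ indices has sum larger than $C(t+kl_k)$ is at most $(eM/k)^k2^ke^{-t-kl_k}=2^{-k}e^{-t}$. Outside the union of these events, (4) holds for all indicator vectors, because $kl_k\le\sum_{m\le k}l_m$. Integrating over the level sets of $w$ gives the general case. □

*Lemma 3:* If $M\ge N$, then with high probability

$$\|H[w]\|+\|B[w]\|\le C\|w\|_\infty\quad\text{for all }x\text{ and all }w\ge0.\tag{5}$$

If $N\log N\le M\le N^2$, then with high probability the following hold for all unit $x$.

(a) $\|b\|_1\asymp M$, $\|b\|^2\le CN^2$, and $\sum_mb_m|[a_m]_i|^2\le CM$ for each $i$. In particular, $D\preceq CI$.

(b) $\|H[w]\|+\|B[w]\|\le C(1+N\|w\|_\infty/M)$ whenever $0\le w\le b$.

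(c) $H\succeq c(I-qq^T)$, and $f(y)\ge cM\operatorname{dist}^2(y,\mathcal P)$ for all $y$.

(d) If $x$ is admissible, then (1) holds and $\|\Omega+I\|_H\ge c\kappa$.

*Proof:* For unit $u,v\in\mathbb R^n$, let $\xi_m(u,v)$ be the sum of the eight numbers

$$|u^T(\Lambda\circ g'g''^T)v|,\qquad \Lambda\in\{\mathbf 1\mathbf 1^T,S\},\quad g',g''\in\{g_m,Jg_m\}.$$

Whatever the phases $\theta_m$ are,

$$|u^TH[w]v|+|u^TB[w]v|\le\frac1M\sum_mw_m\xi_m(u,v).\tag{6}$$

Each of the eight expressions is a quadratic form in $g_m$ whose matrix has Frobenius norm one. Its mean has modulus at most one, because $\mathbb Eg'g''^T$ is a signed permutation matrix. By (F2), Lemma 2 applies. Taking $t=5n$ and a union bound over pairs in a net proves (5).

Now let $N\log N\le M\le N^2$. By (F1), $\|b\|_1\asymp M$ and $\|a_m\|^2\asymp N$ for all $m$, so $\|b\|_\infty\le CN$. Apply Lemma 2 to $\xi_m=|a_m^Hx|^2$ over a net. This gives (4) with $\xi=b$ and $t=5n$ for all unit $x$. Choosing $w$ to be a rearrangement of $(l_m)$ yields

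$$\sum_mb_m^\downarrow l_m\le C(N\log M+M)\le CM.$$

Hence every instance of (4) implies

$$\sum_mw_m\xi_m\le C(M+t\|w\|_\infty)\qquad(0\le w\le b).\tag{7}$$

The choice $w=\xi=b$ bounds $\|b\|^2$. The choice $w=b$, $\xi_m=|[a_m]_i|^2$ and $t=3\log N$ completes (a). Combining (6) and (7) with $t=5n$ proves (b).

For (c), (F4) and the Cauchy–Schwarz inequality give $\sum_m(a_m^HXa_m)^2\ge cM\|X\|_F^2$. Apply this to $X=xh^H+hx^H$, for which $\|X\|_F^2\ge2\|h\|^2$ when $\bar h\perp q$. Then apply it to $X=yy^H-xx^H$, for which $\|X\|_F^2\ge\frac12\operatorname{dist}^2(y,\mathcal P)$. An admissible $x$ has at least two nonzero entries, so (1) follows.

It remains to bound $\Omega$ from below. Let $I_1,\dots,I_5$ be the first five consecutive blocks of $\lfloor N/5\rfloor$ real coordinates, with projectors $P_s$. The vectors $P_sg_m$ and $P_sJg_m$ are independent. By (F1), $\|P_sz_m\|^2\asymp N$ for all $m$, $s$ and all phases. For a given $m$, the vectors $v_s=\sqrt n\,P_sz_m/\|P_sz_m\|^2$ satisfy

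$$z_m^Tv_s=\sqrt n,\qquad v_s^T(\Sigma_n\circ z_mz_m^T)v_{s'}=n\operatorname{sgn}(s-s').\tag{8}$$

They are combinations, with bounded coefficients, of the ten unit vectors along $P_sg_m$ and $P_sJg_m$. These ten vectors are independent of the other measurements. Apply (6) and (7) to the other measurements with $t=3\log N$, and take a union bound over $m$ and all pairs of the ten vectors. It follows that the other measurements contribute $O(1)$ to $v_s^THv_{s'}$ and to $v_s^TBv_{s'}$, for every signal.

Choose $m$ with $b_m=\|b\|_\infty$. For $k=1,2$, the matrix $\Sigma_5$ maps the vector $(e^{2\pi\mathrm jks/5})_s$ to $-\mathrm j\cot(\pi k/5)$ times itself plus a constant vector. Every unit vector $\alpha$ in the span of these two vectors therefore has

$$\sum_s\alpha_s=0,\qquad |\alpha^H\Sigma_5\alpha|\ge\cot(2\pi/5).$$

The span is two-dimensional, so we can choose $\alpha$ with $u=\sum_s\alpha_sv_s\in\mathcal U$. By (8), $\|u\|_H\le C$ and $|\operatorname{Im}u^HBu|\ge cNb_m/M-C$. Thus $\|\Omega\|_H\ge c\kappa-C$. Also $\|\Omega+I\|_H\ge1$, since the form of $\Omega$ has positive real part. This proves (d). □

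### B. Comparison of the Four Methods

*Theorem 1:* Let $N\log N\le M\le N^2$. With high probability, the following hold simultaneously for all admissible signals.

(i) If $f(y^0)\le c(M/N)^2$, then RCD and GCD satisfy $\mathbb Ef(y^k)\le e^{-ck}f(y^0)$ for all $k$.

(ii) $T_{\rm WF}\asymp(1-\rho_{\rm WF})^{-1}\asymp\kappa$.

(iii) For CCD, $R(k)\le(1-c/\kappa^2)^k$ and $c\kappa\le T_{\rm CCD}\le C\kappa^2$.

*Proof:* Suppose that $f(y)\le c(M/N)^2$. Rotate $x$ to the point of $\mathcal P$ nearest to $y$, and put $h=y-x$ and $r_m=|a_m^Hy|^2-b_m$. Lemma 3 gives $\|h\|^2\le Cf/M\le1$ and $\sum_m|a_m^Hh|^4\le CN^2\|h\|^4$. For small $c$, it follows that

$$\bar h^T\nabla f=2\sum_mr_m\big(r_m+|a_m^Hh|^2\big)\ge2f-\frac{CNf^{3/2}}{M}\ge f.$$

Hence $\|\nabla f\|^2\ge f^2/\|h\|^2\ge cMf$. By Lemma 3(a), we have $|\partial_if(y)|\le C\sqrt{Mf}\le CM$, and $\partial_i^2f\le CM$ throughout the ball of radius three. With a large enough constant, the trial step used after (3) stays in that ball. Since CD never increases $f$, that argument applies at every step and proves (i).

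Lemma 3 gives $\max\{c,\,cN\|b\|_\infty/M\}\le\|H\|\le C\kappa$. Thus (ii) follows from Lemma 1.

For (iii), take $u\in\mathcal U$ and put $d=u-Gu$. Then $Bd=H(u+Gu)$, which gives

$$\|u\|_H^2-\|Gu\|_H^2=d^HDd,\qquad 2HGu=(B-H)d.\tag{9}$$

The second identity and Lemma 3 imply $\|Gu\|_H\le C\kappa\|d\|$. The first then gives $\|G\|_H^2\le1-c/\kappa^2$.

Conversely, $I-G=2(\Omega+I)^{-1}$. By Lemma 3(d), some $u$ with $\|u\|_H=1$ has $\|d\|_H\le C/\kappa$. Since $G$ is a contraction,

$$\|u-G^ku\|_H=\Big\|\sum_{i<k}G^id\Big\|_H\le Ck/\kappa.$$

Therefore $R(k)>1/2$ for $k<c\kappa$. □

*Remark 1:* Every point of $\mathcal P$ is admissible and has the same intensities. By compactness, one CCD cycle contracts $f$ by $1-c/\kappa^2$ on some sublevel set. Thus all three unmodified rules converge linearly to $\mathcal P$ from nearby points, as anticipated in Remarks 4 and 5 of [1]. Our neighborhoods can be smaller than the ball considered there.

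*Remark 2:* For real signals and real Gaussian sampling, $T_{\rm CCD}\asymp\kappa^2$ for *every* admissible signal. The proofs above apply with $n=N$ and $z_m=a_m$, with $J$ and $q$ omitted, and now $H\succeq cI$. For the last vector $u$ of the proof, (9) shows that cycle $i+1$ lowers the squared norm by at most $C\|G^id\|_H^2\le C/\kappa^2$. In the complex model this step fails, because $\|\cdot\|_H$ does not control motion along $q$.

### C. Sharpness of the Quadratic Bound

The phase direction can nevertheless be used to produce a slow mode.

*Theorem 2:* Let $N\log N\le M\le N^2$, and let $C_0$ be a sufficiently large constant. With high probability, for every $\kappa_0\in[C_0,N^2/M]$ there is an admissible signal with

$$\kappa\asymp\kappa_0,\qquad T_{\rm CCD}\asymp(1-\rho_{\rm CCD})^{-1}\asymp\kappa^2.$$

*Proof:* Let $a'$ be the restriction of $a_1$ to the complex entries indexed by $I_1\cup I_2$, and let $a''=a_1-a'$. Put $t=\sqrt{\kappa_0M}/N\le1$ and

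$$x=\eta\Big(\mathrm j\frac{a'}{\|a'\|^2}+(t-\mathrm j)\frac{a''}{\|a''\|^2}\Big),$$

where $\eta\asymp\sqrt N$ normalizes $x$. Then $a_1^Hx=\eta t>0$, so $z_1=g_1$ and $Nb_1/M\asymp\kappa_0$. With high probability $\|x\|_\infty^2\le C\log N/N$. All these signals lie in one two-dimensional space determined by $a_1$, so also $b_m\le C\log N$ for all $m\ge2$. Hence $\kappa\asymp\kappa_0$. By Lemma 3(b), the measurements $m\ge2$ contribute $O(1)$ in norm to $H$ and $B$.

Take the vectors of (8) with $m=1$, and put $v=v_2-v_1$. Since $z_1^Tv=0$, we have $\|v\|_H\le C$. The choice of $x$ gives $(P_1+P_2)q=-\alpha_1v_1-\alpha_2v_2$ with $\alpha_1,\alpha_2\asymp1$. The remaining entries of $q$ come after both blocks, so they do not contribute to $q^T(\Sigma_n\circ z_1z_1^T)v$. By (8),

$$|q^TBv|\ge(\alpha_1+\alpha_2)\,nb_1/M-C\ge c\kappa.$$

Thus $u_0=v-(q^TBv/q^TDq)\,q$ belongs to $\mathcal U$ and satisfies $\|u_0\|_H\le C$ and $|q^Tu_0|\ge c\kappa$.

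Write any $u\in\mathcal U$ as $u'+\tau q$ with $\tau=q^Tu$. Then $\|u'\|\le C\|u\|_H$ and $q^TBu'=-\tau\,q^TDq$, so $|\tau|\le C\kappa\|u'\|$. Using $B+B^T=2D$, we obtain

$$u^HBu=|\tau|^2q^TDq+u'^HBu'+2\tau\,u'^HDq=|q^Tu|^2\,q^TDq+O(\kappa)\|u\|_H^2.$$

Consequently $\Omega=\Omega_1+\Omega_2$, where $\Omega_1$ is self-adjoint of rank one and $\|\Omega_2\|_H\le C\kappa$. Testing on $u_0$ shows that the nonzero eigenvalue $\lambda$ of $\Omega_1$ is at least $c\kappa^2$.

For $0\le s\le1$, the spectrum of $\Omega_1+s\Omega_2$ lies within $C\kappa$ of $\{0,\lambda\}$. The two discs are disjoint when $C_0$ is large. By continuity, $\Omega$ has an eigenvalue $\omega$ with $|\omega|\ge c\kappa^2$. Then $G$ has the eigenvalue $1-2/(\omega+1)$, so $\rho_{\rm CCD}\ge1-C/\kappa^2$. The inequality $R(k)\ge\rho_{\rm CCD}^{2k}$ and Theorem 1(iii) finish the proof. □

*Remark 3:* Since $\kappa\le CN^2/M$ for all signals, the worst-case halving times of RCD, WF and CCD at $M=\lceil N\log N\rceil$ are of orders $1$, $N/\log N$ and $N^2/\log^2N$. The slow signals depend on the sampling vectors. A signal fixed in advance has $\kappa\asymp1$ at this sample size, and all four methods then need $O(1)$ cycles.

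## IV. Exact Rate for a Fixed Signal

Now let $x$ be deterministic and admissible, and let $M/n\to\beta\in(1,\infty)$. Constants may depend on $\beta$. Put $L=\log N$. Decomposing $a_m$ along $x$ gives the representation

$$z_m=\sqrt{2b_m}\,\bar x+\Pi\gamma_m,\qquad \Pi=I-\bar x\bar x^T-qq^T,\tag{10}$$

where the $b_m$ are standard exponential, $\gamma_m\sim\mathcal N(0,I_n)$, and all these variables are independent. In particular, $\|b\|_\infty/L\to1$ in probability. Define $\sigma>0$ by

$$\int_0^\infty\frac{e^{-t}}{1+\sigma t}\,dt=1-\frac1\beta.\tag{11}$$

In view of (2), we study the eigenvalues of $\Omega$ in the annulus

$$\mathcal A=\{\omega:\varepsilon L\le|\omega|\le L/\varepsilon\}.$$

Here $\varepsilon$ is a small constant with $2\varepsilon<\sigma/\pi<1/(2\varepsilon)$. We then fix $\delta\in(0,1/2)$ sufficiently small in terms of $\varepsilon$ and $\beta$. Implied constants in $O(\cdot)$ may depend on both.

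Call measurement $m$ *bright* if $b_m>\delta L$, and *dim* otherwise. With high probability, the number $r$ of bright measurements is at most $N^{1-\delta/2}$.

We cut the real coordinates into $\ell=\lceil L^6\rceil$ consecutive blocks of length $p=\lfloor n/\ell\rfloor$, leaving fewer than $\ell$ coordinates over. From now on, $P_s$ denotes the projector on block $s$, and $\operatorname{tr}_sX=p^{-1}\operatorname{tr}(P_sX)$.

### A. Dim Measurements

Let $H_0,B_0,D_0$ be the contributions of the dim measurements to $H,B,D$. Define

$$X(\omega)=H_0-\frac{B_0}\omega,\qquad W=\frac1M\sum_{m\ \rm dim}b_m\gamma_m\gamma_m^T,\qquad \nu_k=\frac1n\operatorname{tr}W^{-k},\qquad \psi(\omega)=\nu_1+\frac{\nu_2}\omega.$$

*Lemma 4:* The following hold with high probability.

(a) Condition (1) holds, and

$$H_0\succeq c(I-qq^T),\quad W\succeq cI,\quad D\preceq CI,\quad \|H\|+\|B\|\le CL,\quad \|B_0\|\le C\delta L,$$

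with constants depending only on $\beta$. The vectors $Bq$, $B^Tq$, $B_0q$ and $B_0^Tq$ have norm at most $L^{1/4}$.

(b) Uniformly in $\omega\in\mathcal A$ and $s$, we have $\|X^{-1}\|=O(L)$ and $\operatorname{tr}_sX^{-1}=\psi+O(L^{-7/4})$.

Moreover, $\nu_1\to\beta\sigma$ and $\nu_1^2/\nu_2\to\beta-1-1/\sigma>0$ in probability.

*Proof:* Choose $\eta>0$ with $\beta e^{-\eta}>1$. At least $(1+c)n$ dim measurements have $b_m\ge\eta$, so (F1) gives $W\succeq cI$. For $h\perp\bar x,q$, the corresponding rows $z_m^T$ map $\alpha\bar x+h$ to $\alpha\zeta+Fh$. Here $\zeta=(\sqrt{2b_m})_m$, and $F$ is an independent Gaussian matrix. Projecting orthogonally to $\zeta$ and using (F1) gives $\|\alpha\zeta+Fh\|\ge c\sqrt n\|h\|$. Also $|\alpha|\|\zeta\|\le\|\alpha\zeta+Fh\|+C\sqrt n\|h\|$. These two inequalities prove the bound on $H_0$, and hence on $H$.

Let $e$ be a standard basis vector of $\mathbb C^N$, or $\mathrm j$ times one. If $f(x+\alpha e)=0$ for a real $\alpha\ne0$, then $\alpha=-2\operatorname{Re}(a_m^Hx/a_m^He)$ for every $m$. These numbers are independent and continuously distributed, so this has probability zero. Thus (1) holds.

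Each $D_{ii}$ is an average of independent variables with bounded fourth moments. Markov's inequality and a union bound give $D\preceq CI$. The operator norm bounds follow from (5).

Suppose that $w_m$ is $b_m$ times the indicator that $b_m$ lies in a given interval. By (10),

$$\mathbb EH[w]=\mathbb E[w_1]\,\Pi+2\,\mathbb E[w_1b_1]\,\bar x\bar x^T.\tag{12}$$

Hence $\mathbb EB[w]$ is a bounded multiple of $I$ plus a matrix of bounded Frobenius norm. Each entry of $w_m(S\circ z_mz_m^T)q$ has bounded second moment by Hölder's inequality. Therefore $\mathbb E\|B[w]q\|^2\le C+Cn/M\le C$, and likewise for the transpose. Markov's inequality completes (a).

For (b), put $Y=H_0+qq^T\succeq cI$ and $Q=(Y-B_0/\omega)^{-1}$. Since $\delta$ is small, $\|Q\|\le C$ on $\mathcal A$. The resolvent identity gives

$$Q=Y^{-1}+\frac{Y^{-1}B_0Y^{-1}}\omega+\frac{Y^{-1}B_0QB_0Y^{-1}}{\omega^2}.\tag{13}$$

As $Yq=q$, we obtain $1-q^TQq=-q^TD_0q/\omega+O(L^{-3/2})$. This has modulus at least $c/L$, because $D_0\succeq cI$. Hence

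$$X^{-1}=Q+\frac{Qqq^TQ}{1-q^TQq}$$

has norm $O(L)$. The rank-one term changes $\operatorname{tr}_s$ by only $O(L/p)$, so it remains to examine the three terms of (13).

By (10), $Y-W$ has rank at most four. Thus $\operatorname{tr}_sY^{-k}=\operatorname{tr}_sW^{-k}+O(1/p)$ for $k=1,2$. The law of $W$ is orthogonally invariant. Given its spectrum, each diagonal entry of $W^{-k}$ has mean $\nu_k$ and variance $O(1/n)$. Chebyshev's inequality and a union bound over the blocks give $\operatorname{tr}_sY^{-k}=\nu_k+O(L^{-2})$.

In the second term of (13), the antisymmetric part has zero diagonal, so $B_0$ may be replaced by $D_0$. By (12) and independence, $\mathbb E\|D_0-I\|_F^2=O(N^{1-\delta})$. The block trace of this term is therefore $\nu_2/\omega+O(L^{-2})$.

For the third term, split $B_0=B'+B''$ according to whether $b_m\le L^{1/8}$ or not. By (5), $\|B'\|\le CL^{1/8}$. By (12) and independence, $\mathbb E\|B''\|_F^2\le Cn\exp(-L^{1/8}/2)=o(p)$. Hence both $\|P_sY^{-1}B_0\|_F$ and $\|B_0Y^{-1}P_s\|_F$ are $O(L^{1/8}\sqrt p)$ for every $s$. The block trace of the third term is $O(L^{-7/4})$, which proves (b).

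Finally, by the Marchenko–Pastur theorem for weighted sample covariance matrices [15], the spectral distribution of $W$ has a limit whose Stieltjes transform $\varphi$ satisfies

$$\frac1{\varphi(z)}=-z+\mathbb E\frac{b_1}{1+b_1\varphi(z)/\beta}.$$

Since $W\succeq cI$, we have $\nu_1\to\varphi(0)>0$ and $\nu_2\to\varphi'(0)>0$. At $z=0$, the equation reduces to (11) with $\varphi(0)=\beta\sigma$. Put $U=1/(1+\sigma b_1)$. Differentiation gives $\varphi(0)^2/\varphi'(0)=1-\beta\,\mathbb E(1-U)^2$. We have $\mathbb EU=1-1/\beta$, and integration by parts gives $\mathbb EU^2=1/(\beta\sigma)$. The ratio thus equals $\beta-1-1/\sigma$. □

### B. Bright Measurements

We next show that the bright measurements decouple from one another. Each behaves like the matrix of [8], with parameters set by the dim measurements. For bright $m$ and integer $k\ne0$, put

$$\lambda_m=\frac{p\ell\,b_m}M,\qquad \omega_{m,k}=\frac{\nu_2}{\nu_1}+\mathrm j\,\frac{1+\lambda_m\nu_1}{\pi k},$$

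and let $m_*$ index the largest intensity.

*Lemma 5:* With high probability, every eigenvalue of $\Omega$ in $\mathcal A$ is within $L^{-1/2}$ of some $\omega_{m,k}$, and some eigenvalue is within $L^{-1/2}$ of $\omega_{m_*,1}$.

*Proof:* Let $Z$ be the $n\times r\ell$ matrix with columns $p^{-1/2}P_s\gamma_m$ for bright $m$. Since $r=o(p)$, (F1) gives $\|Z\|\le2$. Define

$$\Theta(\omega)=\bigoplus_{m\ \rm bright}\frac{\lambda_m}\ell\Big(\mathbf 1\mathbf 1^T-\frac{\Sigma_\ell}\omega\Big).$$

We first claim that, in operator norm and uniformly on $\mathcal A$,

$$\widetilde X:=H-B/\omega-Z\Theta Z^T=X+O(L^{-5}).\tag{14}$$

Replace each bright $z_m$ by $\sum_sP_s\gamma_m$, and let $\widetilde H$ be the resulting version of $H-H_0$. By (10), every vector changes by at most a fixed power of $L$. The matrix of the new vectors has norm $O(\sqrt n)$. Hence $\|H-H_0-\widetilde H\|_F\le L^{O(1)}\sqrt{r/n}$, and entrywise multiplication by $S$ preserves this bound.

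The difference between $\widetilde H-(S\circ\widetilde H)/\omega$ and $Z\Theta Z^T$ is block diagonal, with blocks $-S\circ(P_s\widetilde HP_s)/\omega$. Since $\|P_s\widetilde HP_s\|=O(L/\ell)$, (F3) bounds its norm by $O(L/\ell)$. This proves (14). By Lemma 4(b), $\widetilde X^{-1}=X^{-1}+O(L^{-3})$.

Our second claim is that, uniformly on $\mathcal A$,

$$Z^T\widetilde X^{-1}Z=\psi I+\Delta,\qquad \|\Delta\|=O(L^{-7/4}).\tag{15}$$

Condition on $b$ and on the dim $\gamma_m$, which determine $X$. Stack the bright $\gamma_m$ into one Gaussian vector $\gamma$. For a unit $u\in\mathbb R^{r\ell}$, we can write $Zu=p^{-1/2}E_u\gamma$, where

$$E_vE_u^T=\sum_{m,s}u_{ms}v_{ms}P_s.$$

In particular, $\|E_u\|\le1$ and $\|E_u\|_F^2=p$. For unit $u,v$, the variable $u^TZ^TX^{-1}Zv$ is therefore a Gaussian quadratic form with mean $\sum_{m,s}u_{ms}v_{ms}\operatorname{tr}_sX^{-1}$. Its matrix has operator norm $O(L/p)$ and Frobenius norm $O(L/\sqrt p)$.

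By (F2), a deviation larger than $L^{-2}$ has probability at most $4\exp(-cp/L^6)$. Since $r\ell=o(p/L^6)$, we can take a union bound over nets for $u,v$ and a grid of mesh $L^{-4}$ in $\mathcal A$. The map $\omega\mapsto X^{-1}$ is $O(L)$-Lipschitz there. Together with Lemma 4(b), this proves (15).

By (14) and (15), the eigenvalues of $\Omega$ in $\mathcal A$ are the zeros of the analytic function

$$\det(I+\psi\Theta+\Theta\Delta).\tag{16}$$

We now diagonalize $\Theta$. For $-\ell/2<k\le\ell/2$, put $\vartheta_k=\operatorname{artanh}(1/\omega)+\mathrm j\pi k$ and $\zeta_k=e^{-2\vartheta_k/\ell}$, so that $\zeta_k^\ell=(\omega-1)/(\omega+1)$. Summing geometric series shows that $(\zeta_k^s)_{0\le s<\ell}$ is an eigenvector of $\mathbf 1\mathbf 1^T-\Sigma_\ell/\omega$ with eigenvalue

$$\frac{1+\zeta_k}{\omega(1-\zeta_k)}=\frac{\coth(\vartheta_k/\ell)}\omega.$$

The eigenvector matrix is $\operatorname{diag}(\zeta_0^s)$ times a Fourier matrix, so its condition number is at most two. Since $\coth w=1/w+O(1)$ for $|w|\le2$, the eigenvalues of $I+\psi\Theta$ are

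$$\chi_{m,k}(\omega)=1+\frac{\lambda_m\psi(\omega)}{\omega\vartheta_k}+O(1/\ell),\qquad \omega\vartheta_k=1+\mathrm j\pi k\omega+O(L^{-2}).$$

For $k=0$, this has modulus of order $L$. For $k\ne0$, put $\nu=\nu_2/\nu_1$ and use the identity

$$1+\mathrm j\pi k\omega+\lambda_m\psi=\mathrm j\pi k(\omega-\omega_{m,k})\Big(1+\frac\nu\omega\Big)+\frac\nu\omega(\mathrm j\pi k\nu-1).$$

It gives, uniformly in $m$ and $k$,

$$\omega\chi_{m,k}(\omega)=(\omega-\omega_{m,k})\big(1+O(L^{-1})\big)+O(L^{-1}).\tag{17}$$

Outside the open discs of radius $L^{-1/2}$ about the $\omega_{m,k}$, it follows that $\|(I+\psi\Theta)^{-1}\|=O(L^{3/2})$. Consequently,

$$\|(I+\psi\Theta)^{-1}\Theta\Delta\|=|\psi|^{-1}\big\|\big(I-(I+\psi\Theta)^{-1}\big)\Delta\big\|=O(L^{-1/4}).$$

Thus $\det(I+\psi\Theta+t\Theta\Delta)$ has no zero in $\mathcal A$ outside the discs, for any $t\in[0,1]$. The case $t=1$ is the first assertion.

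The gap between the two largest intensities is standard exponential, so it exceeds $L^{-1/4}$ with high probability. The closed disc about $\omega_{m_*,1}$ is then disjoint from the others. It lies in $\mathcal A$, because $|\omega_{m_*,1}|/L\to\sigma/\pi$. By (17) and Rouché's theorem, it contains a zero of $\chi_{m_*,1}$. By the argument principle, the number of zeros of the determinant in this disc does not depend on $t$. Hence (16) has a zero there. □

### C. The Convergence Factor

*Theorem 3:* Let $x$ be deterministic and admissible, let $M/(2N)\to\beta\in(1,\infty)$, and define $\sigma$ by (11). Then, in probability,

$$(1-\rho_{\rm CCD})\log^2N\ \longrightarrow\ \Gamma(\beta)=\frac{2\pi^2\beta}{(\beta-1)\sigma-1}.$$

With high probability, $1-\rho_{\rm WF}\asymp1/\log N$, while $1-\rho_{\rm RCD}\ge c$ and $1-\rho_{\rm GCD}\ge c$.

*Proof:* Lemma 4(a) and the brightest measurement give $\|H\|\asymp L$. The claims for WF, RCD and GCD follow from Lemma 1(b).

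Let $Bu=\omega Hu$ with $u\ne0$, and write $u=u'+\tau q$ with $u'\perp q$. The relation $q^TBu=0$ and Lemma 4(a) give $|\tau|\le CL^{1/4}\|u'\|$. Therefore

$$c|\omega|\|u'\|\le\|Bu'\|+|\tau|\|Bq\|\le CL\|u'\|.$$

For small $\varepsilon$, no eigenvalue lies beyond the outer circle of $\mathcal A$. Next,

$$\frac{\operatorname{Re}\omega}{|\omega+1|}=\frac{u^HDu}{|u^H(B+H)u|}\ge\frac cL.$$

An eigenvalue with $|\omega|\le\varepsilon L$ thus contributes at least $c/(\varepsilon L^2)$ to the minimum in (2). These constants depend only on $\beta$, so we may fix $\varepsilon$ with $c/\varepsilon>3\Gamma(\beta)$.

By Lemma 5, every eigenvalue in $\mathcal A$ satisfies

$$\operatorname{Re}\omega=\frac{\nu_2}{\nu_1}+o(1),\qquad |\omega+1|\le(1+o(1))\frac{\nu_1L}{\pi\beta},$$

and one of them attains the second bound asymptotically. By Lemma 4, the minimum over these eigenvalues is

$$(1+o(1))\frac{4\pi^2\beta^2\nu_2}{\nu_1^3L^2}=\frac{2\Gamma(\beta)+o(1)}{L^2}.$$

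This is therefore the minimum in (2). Dividing by $1+\rho_{\rm CCD}\to2$ completes the proof. □

*Remark 4:* The proof is unchanged by a permutation of the real coordinates chosen independently of the data. Shuffling the coordinates once therefore gives the same limit.

*Remark 5:* For $M=6N$, the constant $\Gamma$ is roughly $160$. The reversal in Theorem 3 sets in only at dimensions far beyond practical sizes, and it does not contradict the experiments of [1] at $N=64$. The separation in Theorem 2, by contrast, is polynomial in $N$.

## V. Conclusion

This paper relates the local speed of exact CD on the quartic loss to a quantity that can be read from the intensities. Uniformly over admissible signals, the randomized and greedy rules are unaffected by the peak ratio $\kappa$. The WF slows down in proportion to $\kappa$, and the cyclic rule slows down at least as much, reaching order $\kappa^2$. For a fixed signal with proportionally many measurements, the natural extremes of the intensities already cause a quadratic slowdown, whose constant is given explicitly.

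Two questions remain open. One is whether some complex signals attain the lower order $\kappa$ in Theorem 1(iii) for large $\kappa$, which Remark 2 excludes in the real model. The other is how the methods compare before the iterates reach the local regime.
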